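\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Non-Gaussian Partial Decode-Forward Coding for the Gaussian Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partial decode-forward region of Zhong and Vu for the full-duplex Gaussian two-way relay channel with direct link, and ask what it becomes when the inputs need not be Gaussian. We assume that the relay has the smallest noise variance of the three nodes. By aligning the signals that the relay does not decode, we determine the region, over all distributions and block lengths, to within 1/2 bit per user. The gap vanishes when both users' powers are large compared with every noise variance. The sum rate can exceed that of all Gaussian distributions by an unbounded amount, and the supremum of the ratio is exactly 3/2. When the relay's sum-rate constraint limits decode-forward, a sum of independent layers improves on decode-forward if and only if both users' noise variances are below the total power received at the relay. No distribution improves on it once either variance reaches twice that power. Finally, no fixed block length attains the region on all channels.
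\end{abstract}

\section{Introduction}
Adding a relay to Shannon's two-way channel \cite{shannon} gives the two-way relay channel (TWRC). We are concerned with its full-duplex Gaussian form, in which each user hears both the relay and the other user.

Decode-forward (DF) for this channel was developed with block Markov coding in \cite{rankov} and with independent codewords in \cite{xie}. Zhong and Vu \cite{zv} extended the second scheme to partial DF, where the relay decodes a common part of each message and a private part travels over the direct link alone. They evaluated their region with Gaussian inputs and found that it can be larger than the DF region. The most complete analysis we know is by Abu Al Haija, Zhong and Vu \cite[Thm.~2]{azv}, again for Gaussian inputs. When both links to the relay are stronger than the direct links, they find that partial DF gives either DF itself or time sharing between DF and direct transmission. For one-way relaying, the restriction to Gaussian inputs costs partial DF nothing, both with one antenna \cite{emz} and with several \cite{gerdes}.

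Structured inputs are known to help other schemes. Following K\"orner and Marton \cite{km}, compute-forward lets the relay decode a sum of linear or lattice codewords \cite{wilson,nam,nazer,song,lim}. In interference networks, lattices are used to align unwanted signals \cite{bpt}, and non-Gaussian inputs can help a receiver that treats interference as noise \cite{abbe,dytso}. A small gain over Gaussian Han--Kobayashi coding was reported recently \cite{wydaeghe}. For discrete channels, passing to blocks of letters can enlarge the Han--Kobayashi and Marton regions \cite{nxy,hll}.

In this paper, we ask whether Gaussian inputs are the right choice in the region of \cite{zv}. We show that they are not, in the regime where the relay is the least noisy node and Gaussian partial DF gives nothing beyond time sharing. The reason is that the relay is disturbed only by the sum of the two private signals, while each user receives one of them separately. If the sum has less entropy than the pair, the users can gain more than the relay loses.

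We use this observation in two schemes. The first places both private signals in cosets of one linear code. It attains the partial DF region to within a constant gap, and asymptotically at high SNR (Theorem~\ref{thm:region}). The second uses rare pulses of equal height as private signals. It gives the exact condition under which a sum of independent layers improves on DF, and the condition for arbitrary distributions up to a factor of two (Theorem~\ref{thm:threshold}). We then show that no fixed block length suffices for all channels (Theorem~\ref{thm:block}). These results describe what partial DF can achieve. They do not determine the capacity region.

\section{Channel Model}\label{sec:model}
\subsection{Gaussian TWRC model}
As in \cite{zv}, the outputs at user 1, user 2 and the relay are
\begin{align*}
Y_1&=X_r+X_2+Z_1,\\
Y_2&=X_r+X_1+Z_2,\\
Y_r&=X_1+X_2+Z_r.
\end{align*}
The noises are independent, zero-mean and Gaussian, with variances $N_1,N_2,N_r>0$. The power constraints are $P_1,P_2,P_r>0$. Throughout the paper we assume
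\begin{equation}\label{eq:assume}
N_r\le\min\{N_1,N_2\}.
\end{equation}
Rates are in nats unless bits are specified. Let $C(x)=\frac12\ln(1+x)$, $x^+=\max\{x,0\}$, and
\[
N=\max\{N_1,N_2\},\qquad \sigma^2=P_1+P_2+N_r.
\]
Thus $\sigma^2$ is the total power received at the relay.

\subsection{Partial decode-forward region}
Apply \cite[Thm.~1]{zv} to blocks of $d$ channel uses. The pairs $(U_1,X_1)$, $(U_2,X_2)$ and the input $X_r$ are independent. The inputs lie in $\mathbb{R}^d$ with $\E|X_k|^2\le dP_k$ for $k=1,2,r$, and the common parts $U_1,U_2$ are arbitrary random variables. Write $U=(U_1,U_2)$ and
\[
f_k(t)=I(X_k;X_k+\sqrt t\,G\,|\,U_k),
\]
where $G$ is an independent standard Gaussian vector. After known signals are subtracted, that theorem states that nonnegative rates are achievable if
\begin{align}
dR_1&\le I(U_1;Y_r|U_2)+f_1(N_2),\nonumber\\
dR_2&\le I(U_2;Y_r|U_1)+f_2(N_1),\label{eq:ind}\\
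dR_1&\le I(X_1,X_r;Y_2|X_2),\nonumber\\
dR_2&\le I(X_2,X_r;Y_1|X_1),\label{eq:down}\\
d(R_1+R_2)&\le \Sigma:=I(U;Y_r)+f_1(N_2)+f_2(N_1).\label{eq:sum}
\end{align}
Let $\cP_d$ be the closure of the union of these regions over all distributions, and let $\cP$ be the closure of $\bigcup_d\cP_d$. Time sharing with power control corresponds to product distributions on long blocks, so it does not enlarge $\cP$. In upper bounds we may take the inputs to have zero mean.

We call a distribution \emph{additive} if $X_k=U_k+V_k$ for $k=1,2$, where $U_k$ and $V_k$ are independent vectors with any laws. The Gaussian inputs of \cite{zv} are additive.

Gaussian inputs with $U_k=X_k$ give the DF region $\cD$ of \cite{xie}, which is
\[
R_1\le A_1,\qquad R_2\le A_2,\qquad R_1+R_2\le C_0,
\]
where $C_0=C((P_1+P_2)/N_r)$ and
\begin{align*}
A_1&=\min\{C(P_1/N_r),\,C((P_1+P_r)/N_2)\},\\
A_2&=\min\{C(P_2/N_r),\,C((P_2+P_r)/N_1)\}.
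\end{align*}
Constant $U_1,U_2$ give direct transmission, with rates $C(P_1/N_2)$ and $C(P_2/N_1)$.

\section{A Partial Decode-Forward Scheme with Aligned Private Parts}\label{sec:aligned}
In this section, each input is a finely quantized Gaussian vector, and its common part is its syndrome under a linear code shared by the users. The private part selects a point within the coset. The sum of the inputs then lies in a coset of the same code, which limits the interference at the relay. The shared code follows \cite{km}, and the use of alignment follows \cite{bpt}. Quantization was used in a similar way for compute-forward in \cite{lim}.

\subsection{Inner and outer bounds}
Define
\begin{align*}
K_k&=\frac12\ln\Big(\frac{P_k}{P_1+P_2}+\frac{P_k}{N_r}\Big),\qquad k=1,2,\\
J&=\min\{K_2+C(P_1/N_2),\;K_1+C(P_2/N_1)\},\\
M_1&=P_1(P_2+N_r)/\sigma^2,\qquad M_2=P_2(P_1+N_r)/\sigma^2.
\end{align*}

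\begin{thm}\label{thm:region}
Under \eqref{eq:assume}, $\cP$ contains all nonnegative pairs with
\begin{equation}\label{eq:inner}
R_k\le\min\{K_k,A_k\}\ \ (k=1,2),\qquad R_1+R_2\le J.
\end{equation}
Every pair in $\cP$ satisfies $R_1\le A_1$, $R_2\le A_2$ and
\begin{equation}\label{eq:outer}
R_1+R_2\le C_0+\min\{C(M_1/N_2),\,C(M_2/N_1)\}.
\end{equation}
\end{thm}

\begin{rem}
The numbers $K_1,K_2$ are the compute-forward rates of \cite{nam}, and the compute-forward region of \cite{song} contains \eqref{eq:inner}. Here they arise with the i.i.d.\ superposition codebooks of \cite{zv}, drawn over blocks, and with a relay that decodes no function of the private parts.
\end{rem}

\begin{proof}
If $J\le C_0$, then \eqref{eq:inner} lies in $\cD$. For the inner bound we therefore assume $J>C_0$.

\subsubsection{Scalar inputs}
Let $G_k\sim\cN(0,P_k)$ be independent. Obtain the integer $B_k$ by rounding $G_k/\delta$ toward zero and clipping at $\pm\lceil\delta^{-2}\rceil$. Put $X_k=\delta B_k$, $S=B_1+B_2$ and $X_r\sim\cN(0,P_r)$. The power constraints hold. As $\delta\to0$, the standard estimates for quantized and integer-valued variables give
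\begin{align*}
H(B_k)+\ln\delta&=\tfrac12\ln(2\pi eP_k)+o(1),\\
H(S)+\ln\delta&\le\tfrac12\ln(2\pi e(P_1+P_2))+o(1).
\end{align*}
By lower semicontinuity and the power constraints, $I(S;Y_r)$, $I(B_1;X_1+Z_2)$, $I(B_2;X_2+Z_1)$ and the informations in \eqref{eq:down} converge to their Gaussian values. Since $K_k=C_0+\frac12\ln\frac{P_k}{P_1+P_2}$,
\begin{equation}\label{eq:Klimit}
I(S;Y_r)-H(S)+H(B_k)\ge K_k-o(1).
\end{equation}
Let $r_0=\max\{H(B_1|X_1+Z_2),H(B_2|X_2+Z_1)\}$, and let
\[
r_1=H(B_1)+H(B_2)-H(S)=H(B_1|S)=H(B_2|S).
\]
Then \eqref{eq:Klimit} gives
\begin{equation}\label{eq:Jlimit}
I(S;Y_r)+r_1-r_0\ge J-o(1).
\end{equation}
Because $J>C_0\ge I(S;Y_r)$, we have $r_0<r_1$ for small $\delta$. Fix such a $\delta$ and any $r\in(r_0,r_1)$.

\subsubsection{Choice of the linear code}
Boldface denotes $d$ independent copies. Choose a prime $q$ such that reduction modulo $q$ is injective on the ranges of $B_1$, $B_2$ and $S$. Let $\Phi$ be a uniformly random $\nu\times d$ matrix over $\mathbb{F}_q$, with $\nu=\lfloor dr/\ln q\rfloor$.

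Consider any pair $(T,W)$ with $T\in\mathbb{F}_q$. Two distinct vectors have the same image under $\Phi$ with probability $q^{-\nu}$. Jensen's inequality and the law of large numbers in $L^1$ give
\begin{align*}
\E_\Phi H(\mathbf T|\Phi\mathbf T,\mathbf W)
&=\E\ln\sum_{\mathbf t:\,\Phi\mathbf t=\Phi\mathbf T}\frac{p(\mathbf t|\mathbf W)}{p(\mathbf T|\mathbf W)}\\
&\le\E\ln\Big(1+\frac{q^{-\nu}}{p(\mathbf T|\mathbf W)}\Big)\\
&=d\,(H(T|W)-r)^++o(d).
\end{align*}
For every fixed $\Phi$, the same entropy is at least $d(H(T|W)-r)^+$. Hence some sequence of matrices satisfies
\begin{equation}\label{eq:hash}
H(\mathbf T|\Phi\mathbf T,\mathbf W)=d\,(H(T|W)-r)^++o(d)
\end{equation}
simultaneously for the five pairs $(B_1,X_1+Z_2)$, $(B_2,X_2+Z_1)$, $(S,0)$, $(B_1,Y_r)$ and $(B_2,Y_r)$. We use the inputs $\mathbf X_k$ and the common parts $U_k=\Phi\mathbf B_k$.

\subsubsection{Achievable rates}
Since $r>r_0$ and $H(U_k)\le dr$, the first two pairs give
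\begin{align*}
f_1(N_2)&\ge d(H(B_1)-r)-o(d),\\
f_2(N_1)&\ge d(H(B_2)-r)-o(d).
\end{align*}
The pair $U$ determines $\Phi\mathbf S=U_1+U_2$, and $r<H(S)$. The third pair therefore gives
\begin{align*}
I(U;\mathbf Y_r)&\ge I(\mathbf S;\mathbf Y_r)-H(\mathbf S|\Phi\mathbf S)\\
&=d\,(I(S;Y_r)-H(S)+r)-o(d).
\end{align*}
Since $H(B_k|Y_r)\ge r_1>r$, the last two pairs give
\[
I(U_k;\mathbf Y_r)=H(U_k)-H(\mathbf B_k|\mathbf Y_r)+H(\mathbf B_k|U_k,\mathbf Y_r)=o(d).
\]
So $I(U_1;\mathbf Y_r|U_2)$ and $I(U_2;\mathbf Y_r|U_1)$ both equal $I(U;\mathbf Y_r)-o(d)$.

Divide by $d$, let $d\to\infty$, and then let $r\downarrow r_0$. The bounds \eqref{eq:ind} become at least the left side of \eqref{eq:Klimit}, and \eqref{eq:sum} becomes at least the left side of \eqref{eq:Jlimit}. Letting $\delta\to0$ proves \eqref{eq:inner}.

\subsubsection{Outer bound}
Take any $d$ and any distribution. Giving $X_2$ to the relay and using \eqref{eq:assume},
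\begin{align*}
I(U_1;Y_r|U_2)+f_1(N_2)&\le I(U_1;X_1+Z_r)+f_1(N_r)\\
&=I(X_1;X_1+Z_r)\le dC(P_1/N_r).
\end{align*}
With \eqref{eq:down}, this gives $R_1\le A_1$, and likewise $R_2\le A_2$.

The chain rule gives $I(X_1,X_2;Y_r)=I(U;Y_r)+I(X_1;Y_r|U)+f_2(N_r)$. Therefore
\begin{align}
\Sigma=I(X_1,X_2;Y_r)&+\big[f_1(N_2)-I(X_1;Y_r|U)\big]\nonumber\\
&-\big[f_2(N_r)-f_2(N_1)\big].\label{eq:identity}
\end{align}
The first term is at most $dC_0$, and the last bracket is nonnegative by \eqref{eq:assume}. Since $\E|X_1-(P_1/\sigma^2)Y_r|^2\le dM_1$, the maximum entropy bound shows that for every $t>0$,
\begin{align}
f_1(t)-I(X_1;Y_r|U)&\le I(X_1;X_1+\sqrt t\,G\,|\,Y_r,U)\nonumber\\
&\le dC(M_1/t).\label{eq:genie}
\end{align}
Taking $t=N_2$, and then exchanging the users, proves \eqref{eq:outer}.
\end{proof}

\subsection{Gap between the bounds and loss of Gaussian inputs}
\begin{cor}\label{cor:gap}
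Assume \eqref{eq:assume}. Let $P_{\min}=\min\{P_1,P_2\}$ and
\[
\eta=C(\min\{1,N/P_{\min}\}).
\]
If a nonnegative pair $(R_1,R_2)$ satisfies the outer bound of Theorem~\ref{thm:region}, then $((R_1-\eta)^+,(R_2-\eta)^+)\in\cP$. The gap $\eta$ is at most 1/2 bit and tends to zero as $P_{\min}/N\to\infty$.
\end{cor}

\begin{proof}
If either rate is at most $\eta$, the reduced pair lies in $\cD$. Otherwise the sum rate is reduced by $2\eta$.

Suppose $N\le P_{\min}$. Then $A_k-K_k\le C(N_r/P_k)\le\eta$. Moreover,
\begin{align*}
e^{2C_0+2C(M_1/N_2)}&=\frac{(P_2+N_r)(1+P_1/N_2)+P_1}{N_r},\\
e^{2K_2+2C(P_1/N_2)}&\ge\frac{P_2(1+P_1/N_2)}{N_r}.
\end{align*}
The ratio of the left sides is at most $1+(N_r+N_2)/P_2\le e^{4\eta}$. The same holds with the users exchanged, so the reduced pair satisfies \eqref{eq:inner}.

Suppose $N>P_{\min}$, and say $N=N_2$. Then $M_1\le\min\{P_1,P_2+N_r\}\le2N_2$. The bound \eqref{eq:outer} exceeds $C_0$ by at most $C(2)<2\eta$, so the reduced pair lies in $\cD$.
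\end{proof}

\begin{cor}\label{cor:gauss}
Assume \eqref{eq:assume}. Let $R^*$ be the largest sum rate in $\cP$, and let $R_{\rm G}$ be the supremum of the sum rates given by jointly Gaussian distributions of all block lengths. Then $R^*\le\frac32R_{\rm G}$. For
\[
P_1=P_2=m^4,\quad P_r=m^6,\quad N_1=N_2=m^2,\quad N_r=1
\]
and integers $m\to\infty$, we have $R_{\rm G}\le2\ln m+O(1)$, whereas $\cP_1$ contains a pair with sum rate $3\ln m-O(1)$.
\end{cor}

\begin{proof}
If $A_1+A_2\le C_0$, Theorem~\ref{thm:region} gives $\cP=\cD$. Otherwise $R_{\rm G}\ge C_0$. Direct transmission gives $R_{\rm G}\ge C(P_1/N_2)+C(P_2/N_1)$. Since $M_k\le P_k$, the bound \eqref{eq:outer} yields $R^*\le\frac32R_{\rm G}$.

For the stated channel, consider a Gaussian distribution in which $X_k$ has covariance $\Lambda_k$ given $U_k$. Let $\lambda_i$ be the eigenvalues of $\Lambda_1+\Lambda_2$, so that $\sum_i\lambda_i\le2dm^4$. We have $I(U;Y_r)\le dC_0-\sum_iC(\lambda_i)$. Concavity of $\ln\det$ gives $f_1(m^2)+f_2(m^2)\le2\sum_iC(\lambda_i/2m^2)$. Since $(1+\lambda/2m^2)^2\le(1+\lambda)(1+\lambda/4m^4)$,
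\[
\Sigma\le dC_0+\sum_iC(\lambda_i/4m^4)\le d\,(C_0+C(1/2)).
\]
Thus $R_{\rm G}\le2\ln m+O(1)$.

Now take $d=1$, $X_r$ Gaussian, and $X_k$ uniform on a centered interval of length $\sqrt{12}\,m^2$. Divide the interval into $m$ equal cells. Let $V_k$ be the center of the cell containing $X_k$, and put $U_k=X_k-V_k$, which is independent of $V_k$.

The sum $V_1+V_2$ takes $2m-1$ values, so $h(Y_r|U)\le\ln m+O(1)$. Also $h(Y_r|U_2)\ge h(X_1)\ge2\ln m$, and likewise with the users exchanged. Each of the three relay informations in \eqref{eq:ind} and \eqref{eq:sum} is therefore at least $\ln m-O(1)$.

Rounding $V_k+mG$ to the infinite grid of cell centers makes an index error whose law does not depend on $m$ and has finite entropy. Hence $f_k(m^2)\ge\ln m-O(1)$. The bounds \eqref{eq:down} are at least $2\ln m$. So $R_1=R_2=\frac32\ln m-O(1)$ is in $\cP_1$.
\end{proof}

\section{A Partial Decode-Forward Scheme with Sparse Private Parts}\label{sec:sparse}
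In this section, we ask how weak the direct link can be before partial decoding stops being useful. Each user adds rare pulses to a Gaussian common part, as in flash signaling \cite{verdu}. The pulses are high enough to be detected over the direct link, but low enough to leave the relay's output almost Gaussian. Both users use the same height, so a pulse carries one bit, the identity of its sender, that adds nothing to the interference at the relay.

\begin{thm}\label{thm:threshold}
Assume \eqref{eq:assume} and $A_1+A_2>C_0$.
\begin{enumerate}
\item[(a)] If $N<\sigma^2$, an additive distribution with $d=1$ achieves a sum rate above $C_0$. Hence $\cP_1$ is strictly larger than $\cD$.
\item[(b)] If $N\ge\sigma^2$, no additive distribution of any block length achieves a pair outside $\cD$.
\item[(c)] If $N\ge2\sigma^2$, then $\cP=\cD$.
\end{enumerate}
\end{thm}

\begin{rem}
If $A_1+A_2\le C_0$, then $\cP=\cD$ by Theorem~\ref{thm:region}. So the theorem settles the question completely for additive distributions under \eqref{eq:assume}. For other distributions, we leave the range $\sigma^2\le N<2\sigma^2$ open.
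\end{rem}

\begin{rem}
On a symmetric channel satisfying \eqref{eq:assume}, the condition of \cite[Cor.~2]{zv} for a Gaussian gain reads $N<\frac12(N_r+\sqrt{N_r\sigma^2})$. This threshold grows as the square root of the users' power, while the threshold in (a) grows linearly.
\end{rem}

Part (c) rests on the following comparison between an arbitrary noise and Gaussian noise.

\begin{lem}\label{lem:noise}
Let $X,W,G$ be independent vectors in $\mathbb{R}^d$ with finite second moments, with $G$ standard Gaussian. For every $\sigma>0$,
\[
I(X;X+\sqrt2\,\sigma G)\le I(X;X+W)+D\big(W\,\|\,\cN(0,\sigma^2I)\big).
\]
\end{lem}

\begin{proof}
By scaling, take $\sigma=1$. Let $G'$ be another independent standard Gaussian vector. For $0<s<1$, put
\begin{align*}
W_s&=W+\sqrt{1/s-1}\;G',&Q_s&=\sqrt{(1-s)/2}\;X+G,\\
O_s&=(X+W_s,\,Q_s),&D_s&=D(W_s\|\cN(0,I/s)).
\end{align*}
Let $\rho_s=-\nabla\ln p_{W_s}(W_s)$ and $\xi_s=\rho_s/s-W_s$, and write $\mmse(T)=\E|T-\E[T|O_s]|^2$.

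We use two standard identities. Adding Gaussian noise of variance $\tau$ increases differential entropy at a rate of half the Fisher information (de Bruijn's identity). The derivative of mutual information in the SNR of a Gaussian observation is half the minimum mean-square error \cite{gsv,pv}. The informations below are continuously differentiable in these parameters, since $I(X;O_s)=I(X,W;O_s)-I(W;W_s)$ is a difference of informations across nondegenerate Gaussian channels.

De Bruijn's identity and $\E\langle\rho_s,W_s\rangle=d$ give
\[
\frac{\partial D_s}{\partial s}=\frac12\Big(\frac{\E|\rho_s|^2}{s^2}-\frac{2d}{s}+\E|W_s|^2\Big)=\frac12\E|\xi_s|^2.
\]
Next, $I(X;O_s)=I(X;Q_s)+h(X+W_s|Q_s)-h(W_s)$. The negative score of $X+W_s$ given $Q_s$ is $\E[\rho_s|O_s]$. So the Fisher information of $W_s$ exceeds that of $X+W_s$ given $Q_s$ by $\mmse(\rho_s)$. Differentiating in the noise level of $W_s$ and in the SNR of $Q_s$,
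\[
\frac{\partial}{\partial s}I(X;O_s)=\frac12\mmse(W_s+\xi_s)-\frac14\mmse(X).
\]
Since $X+W_s$ is observed, $\mmse(W_s)=\mmse(X)$. The inequality $|a+b|^2\ge\frac12|a|^2-|b|^2$ then gives
\[
\mmse(W_s+\xi_s)\ge\tfrac12\mmse(X)-\E|\xi_s|^2.
\]
Therefore $I(X;O_s)+D_s$ is nondecreasing in $s$.

This sum is at least $I(X;Q_s)$, which tends to $I(X;X+\sqrt2G)$ as $s\to0$. By data processing it is at most $I(X;X+W)+I(X;Q_s)+D(W\|\cN(0,I))$, and $I(X;Q_s)\to0$ as $s\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The first four steps prove (a), and the last two prove (b) and (c).

\setcounter{subsubsection}{0}
\subsubsection{Input distribution}
Fix $c>0$ and $\theta\in(0,1)$ with
\[
N<(1-\theta)c,\qquad(1+\theta)c<\sigma^2.
\]
Let $B_1,B_2$ be independent Bernoulli$(p)$ variables and $S=B_1+B_2$. Put
\[
a^2=2c\ln(1/p),\qquad V_k=a(B_k-p),\qquad v=a^2p(1-p).
\]
We let $p\to0$, so that $v\to0$. Take $U_k\sim\cN(0,P_k-v)$ independent of $V_k$, $X_k=U_k+V_k$, and $X_r\sim\cN(0,P_r)$.

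For an observation $y$ in Gaussian noise of variance $t$, let $\lambda=a^2/2t$ and let $\ell=ay/t-\lambda$ be the log-likelihood ratio of mean $a$ against mean $0$. Write $\E_j$ for expectation under $y\sim\cN(ja,t)$. Then $e^{-\lambda}=p^{c/t}$ and
\[
\E_0e^{u\ell}=e^{-u(1-u)\lambda},\qquad\E_1e^{u\ell}=e^{u(1+u)\lambda}.
\]
We will also use $\ln(1+x)\le x^u/u$ for $0<u\le1$.

\subsubsection{Information at the users}
For $t\le N$, the equivocation $H(B_k|aB_k+\sqrt t\,G)$ equals
\[
p\,\E_1\ln\Big(1+\frac{1-p}{p}e^{-\ell}\Big)+(1-p)\,\E_0\ln\Big(1+\frac{p\,e^{\ell}}{1-p}\Big).
\]
Taking $u=\theta$ in the first term and $u=1-\theta$ in the second bounds this by
\[
\frac{p^{1-\theta}e^{-\theta(1-\theta)\lambda}}{\theta(1-\theta)}
=\frac{p^{1+\theta((1-\theta)c/t-1)}}{\theta(1-\theta)}=o(p).
\]
Hence
\begin{equation}\label{eq:users}
f_1(N_2)+f_2(N_1)=H(B_1,B_2)-o(p).
\end{equation}

\subsubsection{Information at the relay}
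Up to a constant shift, $Y_r$ has the law of $aS+\sqrt t\,G$ with $t=\sigma^2-2v$. The density of this law relative to $\cN(0,t)$ is
\[
L=(1-p)^2+2p(1-p)e^{\ell}+p^2e^{2\ell-2\lambda}\le(1+pe^{\ell})^2.
\]
Its divergence from $\cN(0,t)$ is $\Delta=\sum_{j=0}^2\Pr\{S=j\}\,\E_j\ln L$. Nonnegativity of divergence gives $\E_0\ln L\le0$ and $\E_2\ln L\le4\lambda$. Also
\[
\E_1\ln L\le\frac2\theta\,p^{\theta}e^{\theta(1+\theta)\lambda}=\frac2\theta\,p^{\theta(1-(1+\theta)c/t)}\to0.
\]
Thus $\Delta\le o(p)+4\lambda p^2=o(p)$. Since $\E(aS)^2\ge2v$,
\begin{align*}
h(Y_r)&=\tfrac12\ln(2\pi et)+\frac{\E(aS)^2}{2t}-\Delta\\
&\ge\tfrac12\ln(2\pi e\sigma^2)-o(p).
\end{align*}
As $h(Y_r|U)\le h(Z_r)+H(S)$, we obtain
\begin{equation}\label{eq:relay}
I(U;Y_r)\ge C_0-H(S)-o(p).
\end{equation}

\subsubsection{Achievable rates}
Adding \eqref{eq:users} and \eqref{eq:relay},
\begin{align*}
\Sigma&\ge C_0+H(B_1,B_2|S)-o(p)\\
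&=C_0+2p(1-p)\ln2-o(p),
\end{align*}
which exceeds $C_0$ for small $p$. For a Gaussian input, Gaussian noise is the worst noise of a given variance. Hence $I(U_1;Y_r|U_2)\ge C((P_1-v)/(N_r+2v))$. Conditioning on $V_1$ gives $I(X_1,X_r;Y_2|X_2)\ge C((P_1-v+P_r)/N_2)$. So the bounds on $R_1$ are at least $A_1-o(1)$, and similarly those on $R_2$ are at least $A_2-o(1)$. Since $A_1+A_2>C_0$, part (a) follows.

\subsubsection{Converse for additive distributions}
By Theorem~\ref{thm:region}, it suffices in both (b) and (c) to prove $\Sigma\le dC_0$. By symmetry, assume $N=N_2$.

Let $X_1=U_1+V_1$ with independent zero-mean layers, and let $\E|V_1|^2=dv$. Since $V_1$ is independent of $U$, we have $I(U;Y_r)\le I(U;Y_r|V_1)$. By \eqref{eq:assume}, $f_2(N_1)\le f_2(N_r)=I(X_2;Y_r|U,V_1)$. If $N_2\ge\sigma^2$, then
\begin{align*}
\Sigma&\le I(U_1,X_2;Y_r|V_1)+I(V_1;V_1+Z_2)\\
&\le\frac d2\ln\Big[\frac{\sigma^2-v}{N_r}\Big(1+\frac v{\sigma^2}\Big)\Big]\le dC_0.
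\end{align*}

\subsubsection{Converse for arbitrary distributions}
Let $\tilde X_1$ be an independent copy of $X_1$, and let $W=\tilde X_1+X_2+Z_r$. Then $W$ has the law of $Y_r$ and is independent of $(U_1,X_1)$. Moreover, $X_1+W=Y_r+\tilde X_1$ is a degraded version of $Y_r$. Put $\Delta=D(Y_r\|\cN(0,\sigma^2I))$. Applying Lemma~\ref{lem:noise} conditionally on $U_1$,
\begin{align*}
I(X_1;Y_r|U)&\ge I(X_1;Y_r|U_1)\\
&\ge I(X_1;X_1+W|U_1)\ge f_1(2\sigma^2)-\Delta.
\end{align*}
If $N_2\ge2\sigma^2$, then $f_1(N_2)\le f_1(2\sigma^2)$, and \eqref{eq:identity} gives
\begin{align*}
\Sigma&\le I(X_1,X_2;Y_r)+\Delta\\
&=dC_0+\frac12\Big(\frac{\E|Y_r|^2}{\sigma^2}-d\Big)\le dC_0.\qedhere
\end{align*}
\end{proof}

\section{Dependence on the Block Length}\label{sec:block}
The scheme of Section~\ref{sec:aligned} uses distributions on long blocks. In this section, we show that this cannot be avoided. To approach the outer bound, a private signal must be decodable at the noise level of the direct link and yet look Gaussian at a slightly higher noise level. In a fixed dimension, the transition cannot be that sharp.

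\begin{thm}\label{thm:block}
Let $d\ge1$, $P_1=P_2=P$, $N_1=N_2=N\ge1.2N_r$ and $P_r\ge PN/N_r$. If $P\ge16(d+2)N$, then the largest sum rate in $\cP$ exceeds that in $\cP_d$ by at least
\[
\frac1{16(d+2)}.
\]
This remains true if $\cP_d$ is enlarged by time sharing with power control.
\end{thm}

\begin{proof}
We bound the curvature of $f_k$ and then apply \eqref{eq:genie} at a noise level slightly above $N$.

\setcounter{subsubsection}{0}
\subsubsection{Curvature bound}
Let $\Gamma$ be the conditional covariance matrix of $X_k$ given $(U_k,\sqrt\gamma X_k+G)$. For $\gamma>0$, the first two derivatives of $f_k(1/\gamma)$ in $\gamma$ are $\frac12\E\tr\Gamma$ and $-\frac12\E\tr(\Gamma^2)$ \cite{gsv,pp}. The matrix $\gamma\Gamma$ is the conditional covariance of $G$. By Jensen's inequality,
\[
\gamma^2\,\E\tr(\Gamma^2)\le\E(\tr\gamma\Gamma)^2\le\E|G|^4=d(d+2).
\]
So the second derivative of $f_k(1/\gamma)$ in $\ln\gamma$ is at least $-d(d+2)/2$. For every $x>0$, it follows that
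\begin{equation}\label{eq:curv}
2f_k(N)-f_k(Ne^{x})-f_k(Ne^{-x})\le\tfrac12d(d+2)x^2.
\end{equation}

\subsubsection{Sum-rate bound}
Take $x=1/(2(d+2))$. Then $e^x\le e^{1/6}<1.2$, so $f_2(N_r)\ge f_2(Ne^{-x})$. Combining \eqref{eq:identity} with \eqref{eq:genie} at $t=Ne^x$,
\begin{align*}
\Sigma\le{}&dC_0+dC(M_1e^{-x}/N)\\
&+f_1(N)-f_1(Ne^x)+f_2(N)-f_2(Ne^{-x}).
\end{align*}
Average this inequality with the one obtained by exchanging the users, and apply \eqref{eq:curv}. This gives
\begin{equation}\label{eq:dletter}
\frac\Sigma d\le C_0+\frac12\sum_{k=1}^2C(M_ke^{-x}/N)+\frac x4.
\end{equation}
This bound holds for all $P_1,P_2$. It is concave and nondecreasing in $(P_1,P_2)$, because $M_1=(P_1^{-1}+(P_2+N_r)^{-1})^{-1}$ is, and likewise $M_2$. It therefore also holds under time sharing with power control.

Now let $P_1=P_2=P$ and $s=P/N$. Then $J=C_0+\frac12\ln\frac{1+s}2$. Since $M_k\le P/2+N_r/4$, we have $e^x+M_k/N\le(3+s)/2$. Hence
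\[
\frac\Sigma d\le J-\frac x4+\frac12\ln\frac{3+s}{1+s}\le J-\frac1{8(d+2)}+\frac1{1+s},
\]
which is at most $J-1/(16(d+2))$. Finally, the assumptions give $A_k=C(P/N_r)\ge K_k\ge C(s)$. By Theorem~\ref{thm:region}, the pair $(J/2,J/2)$ lies in $\cP$.
\end{proof}

\section{Numerical Results}
In this section, we evaluate the bounds on the three channels of \cite{zv} that satisfy \eqref{eq:assume}, and on one channel at higher SNR. Table~\ref{tab} lists sum rates. The Gaussian column uses the scalar inputs of \cite{zv}. On these channels it equals the larger of the DF and direct-transmission sum rates \cite[Thm.~2]{azv}. The last two columns are the largest sum rates in the inner and outer bounds of Theorem~\ref{thm:region}.

\begin{table}[ht]
\centering
\caption{Partial DF sum rates in bits per channel use}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccc}
\hline
$(P_1,P_2,P_r)$&$(N_1,N_2,N_r)$&Gaussian&Inner&Outer\\
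\hline
$(20,20,20)$&$(12,12,6)$&1.469&1.677&1.948\\
$(20,20,20)$&$(8,8,6)$&1.807&1.873&2.105\\
$(50,40,20)$&$(20,40,15)$&1.404&1.404&1.667\\
$(10^3,10^3,10^4)$&$(10,10,1)$&6.658&8.312&8.320\\
\hline
\end{tabular}
\end{table}

The first channel is the example in \cite{zv} for which Gaussian partial DF reduces to full decoding. Aligned private parts raise its sum rate by 14\%. Suppose the noise variance $N$ of both users is now varied, and $P_r$ is large enough that $A_1+A_2>C_0$. Scalar Gaussian layers improve on DF only for $N$ below about $11.3$. Sparse layers do so for every $N<46$, and no distribution does for $N\ge92$.

On the third channel $J=C_0$, so Theorem~\ref{thm:region} shows no gain. Theorem~\ref{thm:threshold} still gives a strict gain, since $N=40<105=\sigma^2$, although its proof guarantees only a small one.

On the fourth channel, the bounds determine the partial DF sum rate to within $0.01$ bit, and scalar Gaussian inputs lose more than $1.6$ bits. By \eqref{eq:dletter}, no distribution with $d=1$ exceeds $8.263$ bits, so longer blocks are strictly better.

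\section{Conclusion}
We have examined partial decode-forward over all input distributions for the Gaussian TWRC in which the relay is the least noisy node. Aligning the private parts attains the partial DF region to within 1/2 bit per user, and asymptotically at high SNR, with a sum rate up to 3/2 times that of Gaussian inputs. When DF is limited by the relay's sum-rate constraint, additive layers improve on it exactly when $\max\{N_1,N_2\}<P_1+P_2+N_r$. Unlike in the one-way channel, neither Gaussian inputs nor any fixed block length suffices in general. It remains open whether the same threshold holds for non-additive distributions, and what the exact region is at finite SNR.

\end{document}
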